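# The Sharp SNR Limit of Channel-Independent Convex Regularizers for PSK Detection over I.I.D. Gaussian MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well convexly regularized least squares can detect $U$ uniformly random $M$-PSK symbols sent over a $B\times U$ i.i.d. complex Gaussian channel, when $B/U\to\delta$ and the signal-to-noise ratio (SNR) is $a\log U$. The regularizer may be any closed convex function fixed before the channel and the data are drawn. The least-norm minimizer may be post-processed by any fixed rule that also sees the gradient of the data term and the residual norm. Let $\kappa=a\max\{\delta-\frac34+\frac1M,0\}\sin^2\frac\pi M$. If $\kappa<1$, every such detector makes at least $U^{1-\kappa-o(1)}$ symbol errors with high probability. For $\delta>\frac34-\frac1M$, the convex hull relaxation matches this exponent, and it is error-free with high probability if $\kappa>1$. In this range of $\delta$, a nonconvex model can lower the best convex threshold for exact recovery by at most the factor $\delta/(\delta-\frac34+\frac1M)$. Global minimizers of the Kume–Yamada model with large weights attain this factor.

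## I. Introduction

This paper concerns the following multiple-input-multiple-output (MIMO) detection problem with phase-shift keying (PSK).

**Problem I.1.** Fix an integer $M\ge2$ and $\delta,a>0$. Let $U\to\infty$ with $B/U\to\delta$. Recover $s^\star$ from $H$ and
$$y=Hs^\star+\eta\in\mathbb C^B,$$
where the following are independent:

1. $s^\star$ is uniform on $\mathsf D:=\{e^{2\pi ik/M}\mid k=0,\dots,M-1\}^U$;
2. $H\in\mathbb C^{B\times U}$ has i.i.d. $\mathcal{CN}(0,1)$ entries;
3. $\eta\sim\mathcal{CN}(0,\nu I)$ with $\nu:=U/(a\log U)$.

Division by $\sqrt U$ gives the normalization of Kume and Yamada [1], with SNR $a\log U$. Their experiments also include receive correlation, which is not treated here.

In [1, Sect. IV], the sum-of-absolute-values (SOAV) regularizer [2] is criticized because convexity prevents it from singling out the points of $\mathsf D$. A nonconvex "contrastive" regularizer is proposed instead, and it performs better in simulations. This leaves two questions. Could a better convex regularizer close the gap? How large can the gap be? We study them through the following class.

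**Definition I.2 (Convex detector).** Let $\psi:\mathbb C^U\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and let $T$ be a Borel map into $\mathsf D$. Both are deterministic and may depend on $U,B,M,a$. Let $\hat s$ be the least-norm minimizer of
$$\tfrac12\|y-Hs\|^2+\psi(s),\tag{1}$$
and let $\hat r:=y-H\hat s$. The detector outputs $T(\hat s,H^*\hat r,\|\hat r\|)$. If (1) has no minimizer, all symbols count as wrong. The *hull detector* takes $\psi$ to be the indicator function of $\operatorname{conv}\mathsf D$ and rounds $\hat s$ to a nearest point of $\mathsf D$.

Particular convex detectors have been analyzed at fixed SNR, for real [3] and complex [4], [5] constellations. Hu and Lu [6] found the exact recovery threshold of the box relaxation for binary symbols and real channels. Celentano and Montanari [7] bounded from below the squared error of a broad class of convex penalties, for real designs at a fixed noise level. A bound of that kind does not control $o(U)$ symbol errors.

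We find the optimal symbol error exponent over all convex detectors (Theorems III.1 and III.2). No separability, symmetry or growth condition is imposed on $\psi$. The main tool is a pointwise comparison, with only polynomial loss, between the law of the minimizer and an interference-free Gaussian channel. Section IV deduces the largest possible gain of the model in [1].

**Notation:** We regard $\mathbb C^U$ as $\mathbb R^{2U}$ with $\langle x,z\rangle:=\Re(x^*z)$. Gradients, Hessians and determinants are real ones. The symbol $g$ denotes a $\mathcal{CN}(0,I)$ vector independent of $s^\star$, $d_H$ is the Hamming distance, and $\Pi_K$ is the projection onto $K$. The constants $c,C>0$ and all asymptotic estimates are uniform in $\psi$ and $T$. "W.h.p." means with probability tending to one. Set
$$\zeta:=\sin\frac\pi M,\qquad d:=\frac34-\frac1M,\qquad \kappa:=a\zeta^2\max\{\delta-d,0\}.$$

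## II. Preliminary on Gaussian and Convex Analysis

**Fact II.1 (Rice formula [8, Thm. 6.2]).** Let $F:O\to\mathbb R^n$ be a Gaussian field with $C^1$ paths on an open set $O\subset\mathbb R^n$. Suppose that each $F(x)$ is nondegenerate, with density $f_x$, and that almost surely $\det F'\ne0$ at every zero. Then the expected number of zeros in a Borel set $S\subset O$ is
$$\int_S\mathbb E\big[\,|\det F'(x)|\ \big|\ F(x)=0\big]f_x(0)\,dx.$$

**Fact II.2 (Concentration [9], [10]).**

(a) If $f$ is 1-Lipschitz and $x\ge0$, then $\mathbb P(f(g)>\mathbb Ef(g)+x)\le e^{-x^2}$.

(b) If $\mathbb P(s^\star\in S)\ge\frac12$, then $\mathbb P(d_H(s^\star,S)\ge k)\le2e^{-k^2/U}$.

(c) An $m\times n$ matrix with i.i.d. $\mathcal{CN}(0,1)$ entries has norm at most $\sqrt m+\sqrt{2n}+x$ with probability at least $1-2e^{-x^2/2}$. (Apply the real bound to each block row of its real representation.)

With $L:=(\sqrt B+3\sqrt U)^2$, the event
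$$\mathcal G:=\{\|[H,\ \nu^{-1/2}\eta]\|_{\rm op}^2\le L\}$$
therefore has probability at least $1-2e^{-U/2}$.

Suppose that $n$ uniform PSK symbols are observed in additive noise $\tau g$. Nearest-point rounding maximizes the probability that all are recovered. It fails on a symbol whenever the noise crosses the bisector toward a given neighbor, which lies at distance $\zeta$. Hence any rule, even a randomized one, succeeds with probability at most
$$(1-\mathbb P(\tau\Re g_1>\zeta))^n\le\exp\big(-nU^{-a'\zeta^2-o(1)}\big)\quad\text{if }\tau^{-2}\le a'\log U,\tag{2}$$
for each fixed $a'>0$.

The tangent cone $K$ of the PSK polygon at a vertex has opening angle $\pi-2\pi/M$. Integration in polar coordinates gives
$$\mathbb E|\Pi_Kg_1|^2=\frac1{2\pi}\Big(\pi-\frac{2\pi}M+2\int_0^{\pi/2}\cos^2\theta\,d\theta\Big)=d.\tag{3}$$

Call $\psi$ *regular* if it is finite, $C^2$ and strongly convex. For such $\psi$, let $P_t:=\operatorname{prox}_{t\psi}$, with $P_0:=I$ and $P_\infty$ constantly equal to the minimizer of $\psi$. The maps $P_t$ and $I-P_t$ are nonexpansive, and $P_tz$ is continuous in $t\in[0,\infty]$. Moreover,
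$$\|P_tz-P_{t'}z\|^2\le\|z-P_{t'}z\|^2-\|z-P_tz\|^2\qquad(t<t').\tag{4}$$
Indeed, for $b=z-P_tz$ and $b'=z-P_{t'}z$, monotonicity of $\nabla\psi$ gives $\langle b/t-b'/t',b'-b\rangle\ge0$. Thus $\langle b,b'-b\rangle\ge0$, which is (4). The endpoint cases follow by continuity.

## III. The Limit of Convex Detectors

**Theorem III.1 (Lower bound).** Consider Problem I.1 and let $0\le\gamma<1-\kappa$. There is $c>0$ such that, for all large $U$, every convex detector makes more than $U^\gamma$ symbol errors with probability at least $1-\exp(-U^c)$.

**Theorem III.2 (Optimality of the hull detector).** Consider Problem I.1 with $\delta>d$, and let $\gamma>1-\kappa$. W.h.p., the least squares problem over $\operatorname{conv}\mathsf D$ has a unique minimizer and the hull detector makes fewer than $U^\gamma$ symbol errors. In particular, it recovers $s^\star$ w.h.p. if $\kappa>1$.

**Remark III.3 (Scope).** Theorem III.1 covers the LMMSE and SOAV models of [1], with any weights. By a union bound, it also covers the best choice in hindsight among polynomially many convex detectors. The rule $T$ may debias $\hat s$, or take one forward-backward step for a nonconvex model with a preassigned stepsize. Regularizers designed from $H$, and post-processing that uses $H$ again, are not covered.

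### A. The Law of the Minimizer

In this subsection $\psi$ is regular, and the transmitted vector is an arbitrary fixed $x\in\mathbb C^U$. For $(s,\rho)\in\mathbb C^U\times(0,\infty)$, write
$$v:=\nabla\psi(s),\quad A:=\nabla^2\psi(s),\quad w:=s-x,\quad q:=\nu+\|w\|^2,\quad \xi:=\rho+v^*w.$$
Inside events, these quantities are evaluated at $(\hat s,\|\hat r\|^2)$. There $v=H^*\hat r$ and $\xi=\hat r^*\eta$, so on $\mathcal G$ we have
$$\rho\le Lq,\qquad\|v\|^2\le L\rho,\qquad|\xi|^2\le L\rho\nu.\tag{5}$$
For a real symmetric operator $K\succeq0$ on $\mathbb C^U$, define
$$D_K(\Sigma):=\mathbb E\det\Big(K+\sum_{j=1}^{B-1}h_jh_j^*\Big),\qquad h_j\overset{\rm iid}\sim\mathcal{CN}(0,\Sigma).$$
Finally, let $\Sigma_w:=I-ww^*/q=(I+ww^*/\nu)^{-1}$.

**Lemma III.4.** The pair $(\hat s,\|\hat r\|^2)$ has the density
$$p_x(s,\rho)=\frac{(\rho/q)^{B-1}}{(B-1)!\,\nu\,(\pi\rho)^U}\exp\Big(-\frac{\|v\|^2}\rho-\frac{|\xi|^2}{\rho\nu}\Big)D_{A+vv^*/\rho}(\Sigma_w).$$

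*Proof.* The pair $(\hat s,\hat r)$ is the unique zero of the Gaussian field
$$F(s,r)=(\nabla\psi(s)-H^*r,\ r+Hw-\eta).$$
Its Jacobian determinant is $\det(A+H^*H)>0$. Almost surely $\hat r\ne0$, since otherwise $y=Hs_0$ for the fixed minimizer $s_0$ of $\psi$. We apply Fact II.1 on $\{r\ne0\}$, where $F(s,r)$ is nondegenerate.

By unitary invariance, take $r=(0,\dots,0,\sqrt\rho)$. If $h_j^*$ are the rows of $H$, the equation $F=0$ reads
$$\sqrt\rho\,h_B=v,\qquad \eta_B=\xi/\sqrt\rho,\qquad \eta_j-h_j^*w=0\quad(j<B).$$
The density of $F(s,r)$ at zero is therefore
$$(\pi\rho)^{-U}e^{-\|v\|^2/\rho}\,(\pi\nu)^{-1}e^{-|\xi|^2/(\rho\nu)}\,(\pi q)^{-(B-1)}.$$
Conditionally on $F=0$, the vectors $h_j$ with $j<B$ are i.i.d. $\mathcal{CN}(0,\Sigma_w)$. Integration over the direction of $r$ contributes $\pi^B\rho^{B-1}/(B-1)!$. ∎

The operator $K$ need not be complex-linear, so the usual complex Wishart formulas do not evaluate $D_K$. Two estimates will suffice.

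**Lemma III.5.**

(a) If $\Sigma\preceq I$ and $\epsilon>0$, then $D_K(\Sigma)\le B^3(e^{\epsilon-1}/\epsilon)^{2(B-1)}\det(K+B\epsilon I)$.

(b) For all $w,w'$, we have $D_K(\Sigma_{w'})\ge75^{-2}(1+\|w-w'\|^2/\nu)^{-2}D_K(\Sigma_w)$.

*Proof.* Let $J$ denote multiplication by $i$. The real form of $hh^*$ is $hh^{\mathsf T}+(Jh)(Jh)^{\mathsf T}$. Hence, for $R\succ0$,
$$\det(R^{-1}+hh^*)\le\det(R^{-1})\,(1+\langle h,Rh\rangle)(1+\langle Jh,RJh\rangle).\tag{6}$$

(a) For $K'\succeq0$ and an integer $j\ge1$, put
$$R=(K'+j\epsilon I)^{-1},\qquad\theta=\tfrac12\operatorname{tr}_{\mathbb R}R,\qquad\epsilon_j=\frac{j\epsilon}{j+1}.$$
The operator $\bar R=(R+J^{\mathsf T}RJ)/2$ is complex Hermitian, with complex trace $\theta$ and norm at most $1/(j\epsilon)$. The last two factors in (6) have product at most $(1+h^*\bar Rh)^2$. For $h\sim\mathcal{CN}(0,\Sigma)$,
$$\mathbb E(1+h^*\bar Rh)^2\le(1+\theta)^2+\frac\theta{j\epsilon}\le X^2,\qquad X:=1+\theta+\frac1{2j\epsilon}.$$
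The inequality $\log(1+u)\ge u/(1+u)$ gives $\det(I+\epsilon R)\ge e^{2\epsilon_j\theta}$. Also $X\le e^{\epsilon_jX-1}/\epsilon_j$ and $e^{1/(j+1)}\le1+1/j$. Therefore
$$\frac{\mathbb E\det(K'+j\epsilon I+hh^*)}{\det(K'+(j+1)\epsilon I)}\le X^2e^{-2\epsilon_j\theta}\le\Big(1+\frac1j\Big)^3\Big(\frac{e^{\epsilon-1}}\epsilon\Big)^2.$$
Add $\epsilon I$ inside the determinant defining $D_K$. Then remove the random vectors one at a time, using this bound for $j=1,\dots,B-1$. The factors $(1+1/j)^3$ multiply to $B^3$.

(b) Let $\Sigma\succ0$, $\Sigma'=(\Sigma^{-1}+bb^*)^{-1}$ and $\beta=(1+b^*\Sigma b)^{-1/2}$. We first prove
$$\tfrac1{25}\beta^4D_K(\Sigma)\le D_K(\Sigma')\le25D_K(\Sigma).\tag{7}$$
After a complex-linear change of variables, which changes $K$, we may assume $\Sigma=I$ and $\Sigma'=\operatorname{diag}(\beta^2,1,\dots,1)$. Under $\Sigma'$, the matrix $G$ with rows $h_j^*$ has first column $\beta g$. Condition on its other columns.

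The determinant of $K+G^*G$ is the Gram determinant of the vectors $(K^{1/2}f,Gf)$, where $f$ runs over the real coordinate basis. Project the first two vectors off the span of the others. Up to a factor independent of $\beta$ and $g$, the determinant becomes
$$\|(k_1+\beta Qg)\wedge(k_2+\beta QJg)\|^2=\|\alpha_0+\beta\alpha_1+\beta^2\alpha_2\|^2.$$
Here $k_1,k_2$ are fixed vectors, $Q$ is a fixed real-linear map, and $\alpha_l$ is homogeneous of degree $l$ in $g$. With $m=\mathbb E\alpha_2$ and $V=\mathbb E\|\alpha_2-m\|^2$, the expectation equals
$$\|\alpha_0+\beta^2m\|^2+\beta^2\mathbb E\|\alpha_1\|^2+\beta^4V.\tag{8}$$
For $S=Q^{\mathsf T}Q$ and $S'=J^{\mathsf T}SJ$, Wick's formula gives, with real traces,
$$4\|m\|^2=2\operatorname{tr}(SS'),\qquad4\,\mathbb E\|\alpha_2\|^2=(\operatorname{tr}S)^2-\operatorname{tr}(S^2)+3\operatorname{tr}(SS').$$
Thus $\|m\|^2\le2V$. It follows that (8) is within a factor $5$ of $\|\alpha_0\|^2+\beta^2\mathbb E\|\alpha_1\|^2+\beta^4V$. Comparing $\beta$ with $1$ proves (7).

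Apply (7) twice, with $\Sigma'=(I+ww^*/\nu+w'w'^*/\nu)^{-1}$ and with $\Sigma=\Sigma_w$ or $\Sigma_{w'}$. The claim follows from $w'^*\Sigma_ww'\le2\nu+2\|w-w'\|^2$. ∎

Lemmas III.4 and III.5(b), with $\log u\le u-1$, give a likelihood ratio bound. For every $\Delta\in\mathbb C^U$ with $\|\Delta\|^2\le\nu$,
$$\frac{p_{x+\Delta}}{p_x}\ge c\exp\Big(2\langle Z,\Delta\rangle-\frac{(B-1)\|\Delta\|^2}q-\frac{|v^*\Delta|^2}{\rho\nu}\Big),\qquad Z:=\frac{(B-1)w}q+\frac{\xi v}{\rho\nu}.\tag{9}$$

Next fix $\tau>0$, and let $\varphi_\tau$ be the $\mathcal{CN}(0,\tau^2I)$ density. Define
$$t:=\tau/\sqrt\rho,\qquad z:=s+tv,\qquad\mathcal B_\tau:=\mathcal G\cap\{e^{-1/B}B\tau^2<q\le B\tau^2\}.$$
The map $(s,\rho)\mapsto(z,t)$ is a diffeomorphism that does not depend on $x$. Its inverse is $s=P_tz$, $\rho=\tau^2/t^2$.

**Proposition III.6 (Comparison with an interference-free channel).** The law of $(z,t)$ restricted to $\mathcal B_\tau$ has density at most
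$$\varphi_\tau(z-x)\,\omega_\tau(z,t)\,e^{-\Xi^2},\qquad\Xi:=\Big|\frac\xi{\sqrt{\rho\nu}}-\frac{\sqrt\nu}\tau\Big|.$$
Here $\omega_\tau\ge0$ does not depend on $x$, and for every $z$,
$$\int_0^\infty\omega_\tau(z,t)\,dt\le m_\tau:=6e^3B^3L^2\tau^2/\nu.$$

*Proof.* Use Lemma III.5(a) with $\epsilon=1/(Bt)$. On $\mathcal B_\tau$ we have $(\rho/q)^{B-1}\le e(B\epsilon^2)^{B-1}$. Since $B^{B-1}/(B-1)!\le e^B$,
$$p_x\le\frac{e^3B^3}{\nu(\pi\rho)^U}\exp\Big(\frac2t-B-\frac{\|v\|^2}\rho-\frac{|\xi|^2}{\rho\nu}\Big)\det\Big(A+\frac It+\frac{vv^*}\rho\Big).$$
Expand $z-x=w+tv$, using $\|w\|^2\le B\tau^2-\nu$ and $\langle v,w\rangle=\Re\xi-\rho$. This gives
$$\frac{\|z-x\|^2}{\tau^2}+\Xi^2\le B-\frac2t+\frac{\|v\|^2}\rho+\frac{|\xi|^2}{\rho\nu}.$$

For fixed $z$, put $N(t)=\|z-P_tz\|^2$. Differentiating $s+t\nabla\psi(s)=z$ yields $N'(t)=2t\langle v,(I+tA)^{-1}v\rangle\ge0$. By (5) and (6), the determinant above is at most
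$$t^{-2U}\det(I+tA)\Big(1+\frac{N'(t)}{2\rho}\Big)(1+tL).$$
The change of variables satisfies $\det(I+tA)\,ds\,d\rho=(2\rho/t)\,dz\,dt$. On $\mathcal B_\tau$, (5) also gives $1/t\le\sqrt{LB}\le L$ and $N(t)\le L\tau^2$. We may therefore take
$$\omega_\tau(z,t)=\frac{2e^3B^3L}\nu\Big(\frac{2\tau^2}{t^2}+N'(t)\Big)\mathbf 1\{t\ge1/L,\ N(t)\le L\tau^2\}.$$
Over the indicated range, the two terms in parentheses integrate to at most $2L\tau^2$ and $L\tau^2$. ∎

Let $\mathcal T$ be the set of $\tau>0$ with $B\tau^2=\nu e^{j/B}\le eU^4$ for some integer $j\ge0$. The events $\mathcal B_\tau$ with $\tau\in\mathcal T$ cover $\mathcal G\cap\{q\le U^4\}$. For large $U$,
$$\sum_{\tau\in\mathcal T}m_\tau\le U^{10}.\tag{10}$$

### B. What a Nonexpansive Denoiser Can Achieve

**Lemma III.7.** Let $z=s^\star+\tau g$ with $0<\tau\le1$.

(a) Every nonexpansive $P:\mathbb C^U\to\mathbb C^U$ satisfies $\mathbb E\|Pz-s^\star\|^2\ge(d-C\tau)U\tau^2$.

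(b) Let $\psi$ be regular, and let $\tau^2\log U$ lie in a fixed compact subset of $(0,\infty)$. With probability at least $1-e^{-cU^{1/3}}$,
$$\inf_{t>0}\|P_tz-s^\star\|^2\ge(d-o(1))U\tau^2.$$

*Proof.* (a) Once the other inputs are fixed, each coordinate of $P$ is nonexpansive in its own input. It thus suffices to treat $U=1$.

Take indices modulo $M$. Let $x_k=e^{2\pi ik/M}$, and let $f_k=(x_{k+1}-x_k)/(2\zeta)$ be the unit edge directions. For independent $g_k\sim\mathcal{CN}(0,1)$, put $z_k=x_k+\tau g_k$ and $b_k=(Pz_k-z_k)/\tau$. Nonexpansiveness gives
$$\langle Pz_{k+1}-Pz_k,f_k\rangle\le|z_{k+1}-z_k|\le\zeta+\frac{|z_{k+1}-z_k|^2}{4\zeta},$$
and hence
$$\langle b_{k+1}-b_k,f_k\rangle\le\frac\tau{4\zeta}|g_{k+1}-g_k|^2.\tag{11}$$

Write the projection of $g_k$ onto the tangent cone at $x_k$ as $\pi_k=\alpha_kf_k-\beta_kf_{k-1}$ with $\alpha_k,\beta_k\ge0$. For $M=2$, choose $\alpha_k=\beta_k$. By symmetry, all these coefficients have the same mean $m>0$. Multiply (11) by $\alpha_k\beta_{k+1}/m$, take expectations, and sum over $k$. By independence,
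$$\sum_k\mathbb E\langle b_k,\pi_k\rangle\ge-C\tau.$$
Since $\langle g_k,\pi_k\rangle=|\pi_k|^2$, we have $|b_k+g_k|^2\ge|\pi_k|^2+2\langle b_k,\pi_k\rangle$. Average over $k$ and use (3).

(b) Put $n_t=\|z-P_tz\|$ and $W_t=\|P_tz-s^\star\|$. Both are 1-Lipschitz in $g$, and both change by at most $4\sqrt k$ when $k$ symbols change. By Fact II.2(a),(b), each has variance $O(\sqrt U)$. Each also lies within $U^{1/3}$ of its mean except with probability $e^{-cU^{1/3}}$.

The function $t\mapsto\mathbb En_t$ is continuous and nondecreasing, and it vanishes at $0$. Choose $0=t_0<\dots<t_l\le\infty$, with $l\le\sqrt U+1$, so that consecutive means differ by at most $1$. We can arrange that $\mathbb En_{t_l}\le\sqrt U$, with equality unless $t_l=\infty$. With the stated probability, $\|g\|\le2\sqrt U$ and all $n_{t_j},W_{t_j}$ are within $U^{1/3}$ of their means.

On this event, (a) gives $W_{t_j}\ge(\sqrt d-o(1))\tau\sqrt U$. For $t\in[t_j,t_{j+1}]$, (4) gives $\|P_tz-P_{t_j}z\|^2=O(U^{5/6})=o(U\tau^2)$. For $t>t_l$, we have $W_t\ge n_{t_l}-\tau\|g\|\ge\sqrt U/2$. ∎

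### C. Proof of Theorem III.1

Choose $a'>a\max\{\delta-d,0\}$ and $\gamma'$ with $\gamma<\gamma'<1-a'\zeta^2$. Assume first that $\psi$ is regular. The output is then a function of $(s,\rho)$, or of $(z,t)$ for each fixed $\tau$.

*Step 1: small $\tau$ is unlikely.* Let $\tau\in\mathcal T$ satisfy $\tau^{-2}>a'\log U$. On $\mathcal B_\tau$,
$$\|P_tz-s^\star\|^2\le B\tau^2-\nu\le(\delta-a'/a+o(1))U\tau^2,$$
and $\delta-a'/a<d$. Lemma III.7(b) applies because $\tau^2\ge\nu/B$. Averaging Proposition III.6 over $x\in\mathsf D$ gives $\mathbb P(\mathcal B_\tau)\le m_\tau e^{-cU^{1/3}}$.

Let $\mathcal E$ be $\mathcal G$ with all these events removed. It does not depend on $T$. By (10), $\mathbb P(\mathcal E^c)\le e^{-U^{1/4}}$ for large $U$.

*Step 2: larger $\tau$ prevents recovery.* For the remaining $\tau\in\mathcal T$, Proposition III.6 gives
$$\mathbb P(\mathcal B_\tau,\ T=s^\star)\le m_\tau M^{-U}\int\max_{x\in\mathsf D}\varphi_\tau(z-x)\,dz.$$
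The factor after $m_\tau$ is the optimal success probability bounded in (2), with $n=U$. By (10), these contributions sum to at most $e^{-U^{\gamma'}}$.

*Step 3: distant minimizers.* Fix $x\in\mathsf D$ and a point $(s,\rho)$ satisfying (5) and $q>U^4$. At least $U/2$ coordinates have $|v_u|^2\le2L\rho/U$. Change any $k=\lceil U^{\gamma'}\rceil$ of these symbols to obtain $x+\Delta\in\mathsf D$. Then $\|\Delta\|^2\le4k\le\nu$ and $|v^*\Delta|\le Ck\sqrt\rho$.

In (9), the terms containing $q$ are $o(1)$, and the others are $O(k\sqrt{\log U})$ by (5). There are at least $(U/2k)^k$ choices of $\Delta$. Hence
$$\sum_{x'\in\mathsf D}p_{x'}(s,\rho)\ge(U/2k)^ke^{-Ck\sqrt{\log U}}p_x(s,\rho)\ge e^kp_x(s,\rho).$$
Apply this with $x$ equal to the output at $(s,\rho)$, and integrate. We obtain
$$\mathbb P(\mathcal G,\ q>U^4,\ T=s^\star)\le e^{-k}M^{-U}\sum_{x'\in\mathsf D}\int p_{x'}=e^{-k}.$$

*Step 4: counting errors.* We have shown that $\mathbb P(\mathcal E,\ T=s^\star)\le2e^{-U^{\gamma'}}$ for every $T$. Apply this to each rule obtained by multiplying at most $U^\gamma$ fixed output coordinates by fixed $M$th roots of unity. There are at most $(MU)^{U^\gamma}$ such rules, so
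$$\mathbb P(d_H(T,s^\star)\le U^\gamma)\le e^{-U^{1/4}}+2(MU)^{U^\gamma}e^{-U^{\gamma'}}\le e^{-U^c}.\tag{12}$$

*Step 5: general $\psi$.* Fix $U$. Mollify the Moreau envelope of $\psi$ of index $\mu$, and add $\alpha\|\cdot\|^2$. The result is regular. Send the mollification radius, then $\mu$, then $\alpha$ to zero. Whenever (1) has a minimizer, the resulting minimizers converge to $\hat s$. The first two limits follow from uniform strong convexity, and the last is Tikhonov regularization.

A diagonal argument now gives regular $\psi_n$ whose triples $X_n=(\hat s_n,H^*\hat r_n,\|\hat r_n\|)$ converge almost surely, on this event, to the triple $X$ of $\psi$. Given $\varepsilon>0$, choose compact sets $K_x\subset T^{-1}(x)$ such that $X$ falls outside their union with probability at most $\varepsilon$. These finitely many sets have disjoint open neighborhoods. Let $T'$ equal $x$ on the neighborhood of $K_x$.

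Outside the exceptional event, $T'(X_n)=T(X)$ for all large $n$. Apply (12) to $(\psi_n,T')$, use Fatou's lemma, and let $\varepsilon\to0$. ∎

### D. Proof of Theorem III.2

By rotating the columns of $H$, assume $s^\star=\mathbf 1$. Let $\mathcal K$ be the tangent cone of $\operatorname{conv}\mathsf D$ at $\mathbf 1$. Describe the PSK polygon by finitely many affine inequalities $\ell_j\le0$. For the analysis only, use the regular penalty
$$\psi_n(s)=n\sum_{u,j}\max\{\ell_j(s_u),0\}^3+n^{-1}\|s-\mathbf 1\|^2.$$
As $n\to\infty$, the corresponding minimizer of (1) approaches the solution set of the hull problem. Choose $n=n(U)$ so that its distance from that set is at most $1/U$ w.h.p. The notation of Section III-A now refers to $\psi_n$. Each coordinate penalty is convex and minimized at $1$, so
$$\langle v_u,w_u\rangle\ge0\qquad(u=1,\dots,U).\tag{13}$$

*Step 1: the effective noise level.* W.h.p., $\mathcal B_\tau$ occurs for some $\tau\in\mathcal T$. For this $\tau$, put $\hat g=(z-\mathbf 1)/\tau=w/\tau+v/\sqrt\rho$. By Proposition III.6, (10), (3) and Fact II.2(a), w.h.p.
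$$\|\Pi_{\mathcal K}\hat g\|\le\sqrt{dU}+\log U,\qquad\|\hat g\|_\infty\le\log U,\qquad\Xi\le\log U.\tag{14}$$
We work on the intersection of these events. Since $w$ is within $1/U$ of $\mathcal K$, (13) gives
$$\|w\|^2/\tau\le\langle\hat g,w\rangle\le\|\Pi_{\mathcal K}\hat g\|\,\|w\|+1.$$
As $\tau^2\ge\nu/B$, both $\|w\|^2/\tau$ and $\langle\hat g,w\rangle$ are at most $(d+o(1))U\tau$. From $e^{-1/B}B\tau^2<\nu+\|w\|^2$ we get
$$\tau^{-2}\ge(a(\delta-d)-o(1))\log U.\tag{15}$$
Thus $\sqrt\nu/\tau\ge c\sqrt U$, and the bound on $\Xi$ implies $\arg\xi=o(1)$.

*Step 2: uniqueness.* Using $\rho=\Re\xi-\langle v,w\rangle$ and (14),
$$\sqrt\rho\ge q/\tau-\langle\hat g,w\rangle-\sqrt\nu\log U\ge(\delta-d-o(1))U\tau.$$
The common residual $r$ of the hull solutions differs from the penalized residual by at most $\sqrt L/U$. Hence $r\ne0$.

All hull solutions lie in the face exposed by $H^*r$. Its direction space $V$ is a product of real subspaces of $\mathbb C$, and $HV$ is orthogonal to $r$. For each of the finitely many such spaces, $H|_V$ almost surely has full real rank. To see this, it suffices to exhibit one matrix of full rank: send the complex factors of $V$ to distinct coordinate axes, and the real factors in pairs to further axes, until the factors or the axes run out.

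Our map $H|_V$ is not onto, so it is injective. All solutions have the same image under $H$, so they coincide.

*Step 3: individual symbols.* If the hull detector gets symbol $u$ wrong, then $|w_u|\ge\zeta-1/U$. By (13) and $\arg\xi=o(1)$, the number $\xi v_u$ is zero or makes an angle of at most $\pi/2+o(1)$ with $w_u$. Consequently, in (9),
$$|Z_u|\ge(1-o(1))\,\zeta\,(B-1)/q.$$
Also $|v_u|/\sqrt\rho\le\log U+3/\tau$, so $|v_u|^2/(\rho\nu)=o(1)$.

Fix $\lceil\log U\rceil$ vectors $\Delta$ supported on coordinate $u$, with modulus $\zeta$ and equally spaced phases. For the one best aligned with $Z_u$, (9) and (15) give
$$p_{\mathbf 1+\Delta}/p_{\mathbf 1}\ge c\exp\big((1-o(1))\zeta^2(B-1)/q\big)\ge U^{\kappa-o(1)},$$
with a deterministic $o(1)$. For each fixed $\Delta$, this likelihood ratio has mean one under $p_{\mathbf 1}$. It therefore reaches that size with probability at most $U^{-\kappa+o(1)}$.

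Summing over $u$ and $\Delta$, the expected number of errors on our event is at most $U^{1-\kappa+o(1)}$. Markov's inequality completes the proof. ∎

**Remark III.8 (Relation to earlier work).**

(a) For $M=4$, the threshold $a=2/(\delta-\frac12)$ has the same form as the real binary threshold in [6]. That paper proves a finer Poisson limit for one regularizer. Theorem III.2 treats complex channels and every $M$, and Theorem III.1 treats all convex regularizers and decision rules in Definition I.2.

(b) The strategy of reducing a convex estimator to a proximal denoiser and bounding its risk comes from [7]. The vector $z$ is a debiased estimator in the sense of [11]. Rice formulas were applied to convex empirical risks at exponential scale in [12], whereas the rare errors studied here need a much smaller loss. The moving shift in Lemma III.5(a) borrows from the barrier method of [13].

## IV. Application to the Contrastive Model

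With $s_u=r_ue^{i\theta_u}$ and our scaling, the model of [1] is
$$\min_{r\in[\underline r,1]^U,\ \theta\in\mathbb R^U}\ \frac1{2U}\|y-Hs\|^2+\lambda_r\sum_u r_u^{-1}+\lambda_\theta\sum_u\Big|\sin\frac{M\theta_u}2\Big|,\tag{16}$$
where $\underline r\in(0,1]$. To compare it with convex detectors, we need the unrestricted recovery threshold. The argument is standard and is included for completeness. See [14], [15] for the binary counterpart, which [15] attains in polynomial time.

**Proposition IV.1.** Consider Problem I.1.

(a) If $a\delta\zeta^2<1$, every detector based on $(y,H)$ fails to recover $s^\star$ w.h.p.

(b) If $a\delta\zeta^2>1$ and $\lambda_r,\lambda_\theta\ge U$, then w.h.p. every global minimizer of (16) has $s=s^\star$.

*Proof.* (a) Reveal all symbols outside a fixed set $S$ of size $\lceil U/\log U\rceil$. Let $\tau^2=\nu/\|H_S\|_{\rm op}^2$. Given $H$, the remaining observation can be simulated from $s_S^\star+\tau g$: multiply by $H_S$ and add Gaussian noise of covariance $\nu I-\tau^2H_SH_S^*$. By Fact II.2(c), $\tau^{-2}\le(a\delta+o(1))\log U$ w.h.p. Now apply (2).

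(b) On $\mathcal G$, the data term is $C\sqrt U$-Lipschitz on the unit polydisc. Rounding $s_u$ to the constellation moves it by at most $r_u^{-1}-1+\frac\pi M|\sin(M\theta_u/2)|$. For large $U$, rounding therefore strictly decreases (16) unless $s\in\mathsf D$. So the global minimizers are the maximum-likelihood solutions.

By a Chernoff bound, a vector with $k$ wrong symbols fits at least as well as $s^\star$ with probability at most $(1+k\zeta^2/\nu)^{-B}$. Fix $\varepsilon>0$ with $a\delta\zeta^2>1+\varepsilon$, and split the union bound into three ranges:

- The range $1\le k\le\varepsilon\nu$ contributes at most $\sum_{k\ge1}\big(MU^{1-a\delta\zeta^2/(1+\varepsilon)+o(1)}\big)^k$.
- The range $\varepsilon\nu<k\le U/\sqrt{\log U}$ contributes at most $e^{o(U)}(1+\varepsilon\zeta^2)^{-B}$.
- Larger $k$ contribute at most $M^U(1+a\zeta^2\sqrt{\log U})^{-B}$.

All three tend to zero. ∎

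For $\delta>d$, the exact recovery thresholds are thus, to leading order,
$$\mathrm{SNR}_{\rm convex}=\frac{\log U}{(\delta-\frac34+\frac1M)\sin^2\frac\pi M},\qquad\mathrm{SNR}_{\rm optimal}=\frac{\log U}{\delta\sin^2\frac\pi M}.$$
For 8-PSK at the two antenna ratios used in [1], the gap is $4.26$ dB when $B=U$ and $7.78$ dB when $B=\frac34U$. For $\delta\le d$, no constant $a$ suffices for a convex detector.

Proposition IV.1(b) concerns global minimizers with large weights. It does not show that proximal variable smoothing finds them.

## V. Conclusion

For PSK detection over i.i.d. complex Gaussian channels at SNR of order $\log U$, no convex detector in Definition I.2 has a better symbol error exponent than the convex hull relaxation. The shortcoming of SOAV identified in [1] therefore cannot be repaired by another channel-independent convex regularizer. For $\delta>\frac34-\frac1M$, convexity costs exactly the factor $\delta/(\delta-\frac34+\frac1M)$ in the exact recovery threshold. Correlated channels and channel-dependent regularizers lie outside these results.
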